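\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{Primal-Dual Methods with Mismatched Adjoint:\\ Optimal Rates beyond the Monotonicity Threshold}
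\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the adjoint $A^*$ in the Chambolle-Pock method for $\min_x F(Ax)+G(x)$ is replaced by an approximation $V^*$, the fixed points of the iteration change. For $G$ and $F^*$ strongly convex with constants $\gamma_G$ and $\gamma_{F^*}$, a fixed point can be computed at a linear rate as long as $\norm{A-V}<2\sqrt{\gamma_G\gamma_{F^*}}$. We ask what an arbitrary algorithm can achieve when the mismatch is larger.

Suppose in addition that $G$ has a bounded domain and that all but $r$ singular values of $A-V$ stay below this threshold by a fixed margin. We show that the worst-case number of evaluations of $A$, $V^*$ and the proximal operators that is needed to reach the residual $\epsilon$ is of order $\log^2(1/\epsilon)$ for $r=1$ and of order $\epsilon^{-(r-1)}$ for $r\ge2$. The upper bounds do not depend on the dimension and need no knowledge of the singular vectors. The lower bounds hold for randomized methods, with $2r+4$ unknowns, and for mismatches arbitrarily close to the threshold. We also show that computing an exact fixed point is PPAD-hard for box-constrained Tikhonov regularization with a rank-two mismatch just above the threshold.
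\end{abstract}

\section{Introduction}\label{sec:intro}

Many variational models for inverse problems have the form
\[
\min_{x\in X}\ F(Ax)+G(x),
\]
where $A:X\to Y$ is a bounded linear map between real Hilbert spaces and $F,G$ are proper, convex and lower semicontinuous. In tomography, the routine for the backprojection frequently implements some operator $V^*$ that differs from $A^*$. The method of Chambolle and Pock \cite{CP} then reads
\begin{align}\label{eq:cpmm}
\begin{split}
x^{i+1}&=\prox_{\tau G}(x^i-\tau V^*y^i),\\
y^{i+1}&=\prox_{\sigma F^*}\bigl(y^i+\sigma A(x^{i+1}+\omega(x^{i+1}-x^i))\bigr).
\end{split}
\end{align}
For all stepsizes, its fixed points are the zeros of
\[
H(x,y)=\begin{pmatrix}\partial G(x)+V^*y\\ \partial F^*(y)-Ax\end{pmatrix}.
\]

Let $G$ and $F^*$ be strongly convex with constants $\gamma_G$ and $\gamma_{F^*}$. Lorenz and Schneppe \cite{LS} obtained linear convergence of \eqref{eq:cpmm} for $\gamma_G\gamma_{F^*}>2\norm{A-V}^2$. They assumed that a fixed point exists and asked when this is the case. Naldi and Schneppe \cite{NS} showed that $H$ is strongly monotone, and hence has exactly one zero, under the weaker condition
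\begin{equation}\label{eq:threshold}
\norm{A-V}<2\sqrt{\gamma_G\gamma_{F^*}}.
\end{equation}
They proved linear convergence of a mismatched Douglas-Rachford method in this range and gave a problem with equality in \eqref{eq:threshold} that has no fixed point. Further splitting methods are treated in \cite{CCPS,CPR} under monotonicity conditions, and in \cite{PR} under comonotonicity conditions. These works analyze particular iterations. They do not tell whether some other algorithm could still be fast when \eqref{eq:threshold} fails and a fixed point exists.

In this paper we answer this question. The substitution $(x,y)\mapsto(\sqrt{\gamma_G}\,x,\sqrt{\gamma_{F^*}}\,y)$ divides $A$ and $V$ by $\sqrt{\gamma_G\gamma_{F^*}}$, so from now on we assume $\gamma_G=\gamma_{F^*}=1$, and the threshold is $2$.

\begin{example}[Loss of convexity]\label{ex:scalar}
We modify \cite[Example 2.4]{NS}. Let $X=Y=\RR$, $A=a>1$, $V=-a$, $F(y)=y^2/2$ and $G(x)=a^2(x^2/2+\Phi(x))$. Then $G$ is $1$-strongly convex whenever $\abs{\Phi''}\le1-a^{-2}$, and the fixed points are given by $y=ax$ and $\Phi'(x)=0$. The mismatch cancels the quadratic part of $G$ and leaves a function that need not be convex. For $\Phi(x)=x$ there is no fixed point. If we restrict $G$ to a compact interval, there always is one.
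\end{example}

Accordingly, we work with a bounded domain. For an operator $E:X\to Y$ let $s_j(E)$ be the infimum of $\norm{E|_Z}$ over all closed subspaces $Z\subset X$ of codimension less than $j$. For compact $E$ these numbers are the singular values. Given an integer $r\ge0$ and numbers $L,R>0$ and $0<\eta\le1$, the class $\cP_r(L,\eta,R)$ consists of all problems $(G,F,A,V)$ with $1$-strongly convex $G$ and $F^*$ such that
\begin{equation}\label{eq:class}
\norm{A},\norm{V}\le L,\qquad s_{r+1}(A-V)\le2(1-\eta),
\end{equation}
and such that the points of $\dom G$ and the minimizer of $F^*$ have norm at most $R$. Thus up to $r$ singular values of the mismatch may violate the threshold.

A \emph{method} knows $r,L,\eta,R$ and accesses the problem through \emph{evaluations} of $Ax$, $V^*y$, $\prox_{\tau G}(x)$ and $\prox_{\sigma F^*}(y)$. Points and stepsizes may depend in any way on earlier answers and, for a randomized method, on independent random numbers. We call $u=(x,y)$ an \emph{$\epsilon$-fixed point} if $H(u)$ contains an element of norm at most $\epsilon$. For $r=0$ we are in the range \eqref{eq:threshold}, and $\bigO(\log(R/\epsilon))$ evaluations suffice. Our main result covers all other $r$.

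\begin{theorem}\label{thm:main}
Let $r\ge1$, $L>1$ and $0<\eta\le1$. There are $c,C,\epsilon_0>0$, depending only on $r,L,\eta$, such that the following holds for $R>0$, $0<\epsilon\le\epsilon_0R$ and
\[
N_r=\begin{cases}\log^2(R/\epsilon)&\text{if }r=1,\\ (R/\epsilon)^{r-1}&\text{if }r\ge2.\end{cases}
\]
\begin{enumerate}[(i)]
\item Every problem in $\cP_r(L,\eta,R)$ has a fixed point, and a deterministic method finds an $\epsilon$-fixed point of every such problem with at most $CN_r$ evaluations.
\item If a randomized method uses at most $N$ evaluations and returns, for every problem in $\cP_r(L,\eta,R)$, an $\epsilon$-fixed point with probability at least $1/2$, then $N\ge cN_r$.
\end{enumerate}
\end{theorem}

In terms of rates, the best residual that can be guaranteed after $N$ evaluations is $\exp(-\Theta(\sqrt N))$ for $r=1$ and $\Theta(N^{-1/(r-1)})$ for $r\ge2$. The lower bound already holds for one fixed pair $(A,V)$ with $\norm{A-V}$ as close to $2$ as we like. Hence no stepsize rule, and no replacement for \eqref{eq:cpmm}, extends the uniform linear rate of \cite{LS} to a larger bound on $\norm{A-V}$ than \eqref{eq:threshold}. On the other hand, polylogarithmic cost only requires the \emph{second} singular value of the mismatch to be below the threshold.

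Several ideas in the proofs come from the computation of equilibria. The zeros of $H$ are the Nash equilibria of a two-player game, and $\rank(A-V)$ plays the role of the rank of a bimatrix game \cite{KT}. Bimatrix games of rank one are solved by bisection over a family of zero-sum games \cite{AGMSS}, while those of rank three are PPAD-hard \cite{Me}. The exponent $r-1$ is that of Brouwer's problem in dimension $r$ \cite{HPV,CD,CT}, and our lower bound for $r\ge2$ is a reduction from \cite{CT}. It encodes a vector field by pairing it with an auxiliary variable, as is done for nonconvex min-max problems in \cite{DSZ}. A squared logarithm that comes from two nested searches is known for Tarski's theorem \cite{EPRY}.

Two difficulties are specific to our setting. First, a method can apply neither $A-V$ nor its adjoint to a vector (see \cite{BLSW} for the computation of $\norm{A-V}$ under this restriction). We therefore learn the bad directions from observed violations of monotonicity, in the spirit of \cite{CDHS}, and bound the number of corrections independently of the dimension. Second, a proximal step with an arbitrary stepsize solves an entire convex problem. For $r=1$ we have to construct functions for which such a step reveals only a bounded number of hidden bits on average.

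Section~\ref{sec:prelim} reduces the problem to $r$ dimensions and provides two results on grids. Sections~\ref{sec:upper} and~\ref{sec:lower} prove parts (i) and (ii) of Theorem~\ref{thm:main}. The latter section also contains the hardness result for least squares problems. We close with some open points in Section~\ref{sec:conclusion}.

We write $\cU=X\times Y$. For a closed convex set $D$, the indicator function is $I_D$, the normal cone is $\partial I_D$, and the projection is $\proj_D$. The unit vectors of $\RR^r$ are $e_1,\dots,e_r$.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:reform} and~\ref{sec:correct} we fix a problem in $\cP_r(L,\eta,R)$. We assume $\dim\cU\ge r$, since otherwise $r$ can be decreased.

\subsection{Reformulation with a finite-dimensional parameter}\label{sec:reform}

We split $H=\partial\Psi+K$ with the convex function $\Psi(u)=G(x)+F^*(y)-\frac12\norm u^2$ and the linear map
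\[
K(x,y)=(x+V^*y,\ y-Ax),\qquad \norm K\le L_1:=1+L.
\]
For $0<\tau<1$ and $\tau'=\tau/(1-\tau)$ we have
\[
\prox_{\tau\Psi}(x,y)=\bigl(\prox_{\tau'G}(\tfrac{x}{1-\tau}),\ \prox_{\tau'F^*}(\tfrac{y}{1-\tau})\bigr),
\]
so both $K$ and $\prox_{\tau\Psi}$ cost two evaluations. For every $u\in\cU$, the point $u^+=\prox_{\tau\Psi}(u-\tau Ku)$ satisfies
\begin{equation}\label{eq:residual}
(\tau^{-1}I-K)(u-u^+)\in H(u^+).
\end{equation}
We fix the constants
\[
\lambda=\frac{6L_1^2}{\eta},\qquad \tau=\frac{\eta}{4(L_1+\lambda)^2},\qquad \vartheta=\sqrt{1-\tau\eta/4},\qquad R_1=(L+2+2/\tau)R,
\]
and note that $\tau\lambda\le1$. All points of the set
\[
\cC=\{(x,y):\ \norm x\le R,\ \norm y\le(L+2/\tau)R\}
\]
have norm less than $R_1$.

Let $\cM\subset\cU$ be a subspace of dimension $r$ with orthogonal projection $P$. It serves as a guess for the directions in which $K$ is not monotone. For $t\in\cM$ we define
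\[
T_t(u)=\proj_{\cC}\prox_{\tau\Psi}\bigl(u-\tau Ku-\tau\lambda(Pu-t)\bigr).
\]
We say that $d\in\cU$ \emph{passes the test} if
\begin{equation}\label{eq:test}
\scp{Kd}{d}+\lambda\norm{Pd}^2\ge\tfrac\eta4\norm d^2 .
\end{equation}
A method can check this with two evaluations.

\begin{lemma}\label{lem:T}
Let $t,t'\in\cM$.
\begin{enumerate}[(a)]
\item If $u-u'$ passes the test, then $\norm{T_t(u)-T_{t'}(u')}\le\vartheta\norm{u-u'}+\norm{t-t'}$.
\item If $u\in\cC$, then $u^+$ is an $\epsilon$-fixed point for $\epsilon=(L_1+1/\tau)\bigl(\norm{u-T_t(u)}+\norm{t-Pu}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $d=u-u'$, inequality \eqref{eq:test} gives
\[
\norm{d-\tau(K+\lambda P)d}^2\le\bigl(1-\tau\eta/2+\tau^2(L_1+\lambda)^2\bigr)\norm d^2=\vartheta^2\norm d^2 .
\]
The claim follows since $\proj_\cC\prox_{\tau\Psi}$ is nonexpansive and $\tau\lambda\le1$.

(b) We first show that $u^+=(x^+,y^+)$ lies in $\cC$. We have $x^+\in\dom G$. The second component of $\prox_{\tau\Psi}$ is nonexpansive. It maps $(1-\tau)y+\tau Ax$ to $y^+$, and it maps $(1-\tau)y_0$ to $y_0$, where $y_0$ is the minimizer of $F^*$. Therefore
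\[
\norm{y^+}\le\norm{y_0}+(1-\tau)\norm{y-y_0}+\tau LR\le(1-\tau)\norm y+(2+\tau L)R\le(L+2/\tau)R.
\]
Consequently $u^+=T_{Pu}(u)$. The zero vector passes the test, so (a) yields $\norm{u-u^+}\le\norm{u-T_t(u)}+\norm{t-Pu}$. Now we apply \eqref{eq:residual}.
\end{proof}

\subsection{Correction of the subspace}\label{sec:correct}

It would be natural to add every vector that fails the test to $\cM$. However, the dimension of $\cM$ determines the exponent in our bound, so it has to remain $r$. We use a Rayleigh-Ritz step and measure progress by $\tr(\cM)=\sum_i\scp{Kb_i}{b_i}$, where $(b_i)$ is any orthonormal basis of $\cM$.

\begin{lemma}\label{lem:correct}
From a vector $d$ that fails the test, one can compute with $2(r+1)$ evaluations a subspace $\cM'$ of dimension $r$ with $\tr(\cM')\le\tr(\cM)-\eta/2$. In particular, at most $4rL_1/\eta$ such corrections can follow each other.
\end{lemma}

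\begin{proof}
Write $d=p+d'$ with $p=Pd$. By Young's inequality,
\begin{align*}
\scp{Kd}{d}&\ge\scp{Kd'}{d'}-2L_1\norm p\norm{d'}-L_1\norm p^2\\
&\ge\scp{Kd'}{d'}-\tfrac\eta4\norm{d'}^2-(L_1+4L_1^2/\eta)\norm p^2 .
\end{align*}
Since $\lambda\ge L_1+4L_1^2/\eta+\eta/4$, the failure of \eqref{eq:test} implies $\scp{Kd'}{d'}<\frac\eta2\norm{d'}^2$. Hence $d'\ne0$, and $\cM^+=\cM\oplus\RR d'$ has dimension $r+1$ and satisfies $\tr(\cM^+)\le\tr(\cM)+\eta/2$.

For $\eta'<\eta$, assumption \eqref{eq:class} provides a subspace $Z\subset X$ of codimension at most $r$ with $\norm{(A-V)|_Z}\le2(1-\eta')$. The space $\cM^+$ contains a unit vector $u=(x,y)$ with $x\in Z$, and
\[
\scp{Ku}{u}=1-\scp{(A-V)x}{y}\ge1-2(1-\eta')\norm x\norm y\ge\eta'.
\]
Thus the largest eigenvalue of the quadratic form $\scp{Ku}{u}$ on $\cM^+$ is at least $\eta$. We obtain the symmetric matrix of this form by applying $K$ to an orthonormal basis of $\cM^+$. Let $\cM'$ be the orthogonal complement in $\cM^+$ of an eigenvector for the largest eigenvalue. Then $\tr(\cM')\le\tr(\cM^+)-\eta\le\tr(\cM)-\eta/2$. The last claim follows from $\abs{\tr(\cM)}\le rL_1$.
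\end{proof}

\subsection{Two results on grids}

We call a map from $\{0,\dots,n\}^r$ to $\{0,\dots,r\}$ an \emph{admissible labeling} if, for $i=1,\dots,r$, points $z$ with $z_i=0$ do not have the label $i-1$, and points with $z_i=n$ have a label of at most $i-1$. The next lemma combines Kuhn's cubical Sperner lemma \cite{Ku} with the bisection principle of \cite{CD}. We include the proof because we need control over the order of the inspected points.

\begin{lemma}\label{lem:search}
Let $n\ge2$ be a power of two. There is a deterministic search that finds, for every admissible labeling, $r+1$ vertices of one unit cube with the labels $0,\dots,r$. For $r=1$ it inspects $\bigO(\log n)$ points. For $r\ge2$ it inspects $\bigO(n^{r-1})$ points, and each of them except the first has distance one from an earlier one. The constants depend only on $r$.
\end{lemma}

\begin{proof}
Take a triangulation of $[0,n]^r$ that subdivides the unit cubes without new vertices. Call an $r$-simplex \emph{complete} if it carries all labels, and call an $(r-1)$-simplex a \emph{door} if it carries the labels $0,\dots,r-1$. A complete simplex has one door, and any other $r$-simplex has none or two. Hence, in any grid cube, the number of complete simplices has the same parity as the number of doors on the boundary. By admissibility, all doors on the boundary of $[0,n]^r$ lie in the face $z_r=n$, and the labeling of this face is admissible in dimension $r-1$. By induction, starting from a single point for $r=0$, the total number of complete simplices is odd.

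Given a cube of side $m\ge2$ with an odd number of complete simplices, we inspect the boundaries of its $2^r$ subcubes of side $m/2$ and continue with a subcube that has an odd number of doors on its boundary. This concerns at most $3r(m+1)^{r-1}$ points. We sum over $m=n,n/2,\dots,2$ and end with a unit cube whose vertices have all been inspected. For $r\ge2$ the boundary of a cube is connected in the grid graph, and the boundary of each subcube meets that of its parent. This gives the required order.
\end{proof}

A \emph{discrete Brouwer function} is a map $f:\{1,\dots,n\}^r\to\{0,\pm e_1,\dots,\pm e_r\}$ such that $z+f(z)\in\{1,\dots,n\}^r$ for all $z$, and $\norm{f(z)-f(z')}_\infty\le1$ whenever $\norm{z-z'}_\infty\le1$. Every such function has a zero. We quote the main theorem of Chen and Teng.

\begin{theorem}[\cite{CT}]\label{thm:CT}
For $r\ge2$ there is $c_r>0$ such that the following holds for all large $n$. Every randomized algorithm that finds a zero of each discrete Brouwer function on $\{1,\dots,n\}^r$ reads, for some such function, at least $c_rn^{r-1}$ values in expectation.
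\end{theorem}

\section{Convergence rates}\label{sec:upper}

We begin with existence, which needs no smallness of $\norm{A-V}$.

\begin{theorem}\label{thm:exist}
Every problem in $\cP_r(L,\eta,R)$ has a fixed point.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:correct} there is a subspace $\cM$ for which all vectors pass the test. By Lemma~\ref{lem:T}(a), each $T_t$ is then a contraction, and its fixed point $u(t)\in\cC$ is Lipschitz continuous in $t$. Brouwer's theorem on the ball of radius $R_1$ in $\cM$ gives a point with $t=Pu(t)$, and Lemma~\ref{lem:T}(b) applies with $\epsilon=0$.
\end{proof}

The method below does not try to verify that all vectors pass the test. It checks \eqref{eq:test} only for the differences that occur in its own error estimate.

\begin{theorem}\label{thm:upper}
Let $r\ge1$ and $0<\epsilon\le R/2$. A deterministic method finds an $\epsilon$-fixed point of every problem in $\cP_r(L,\eta,R)$ with $\bigO(N_r)$ evaluations, where the constant depends only on $r,L,\eta$.
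\end{theorem}

\begin{proof}
All constants in this proof depend only on $r,L,\eta$. We start with an arbitrary subspace $\cM$ of dimension $r$. Whenever a test fails, we correct $\cM$ by Lemma~\ref{lem:correct} and start again. This happens at most $4rL_1/\eta$ times. So it suffices to describe a run that costs $\bigO(N_r)$ evaluations and ends with a failed test or with an $\epsilon$-fixed point.

We identify $\cM$ with $\RR^r$ by an orthonormal basis. For a power of two $n\ge2$ and $h=2R_1/n$, we identify $\{0,\dots,n\}^r$ with the grid of mesh size $h$ in $[-R_1,R_1]^r$ and run the search from Lemma~\ref{lem:search}. When it first inspects a point $t$, we compute and store a point $u_t\in\cC$ with
\begin{equation}\label{eq:inner}
\norm{u_t-T_t(u_t)}\le h .
\end{equation}
To do so, we iterate $u^{k+1}=T_t(u^k)$ and test each difference $u^{k+1}-u^k$. As long as the tests are passed, the norms of these differences decrease by the factor $\vartheta$.

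For the first grid point, and for all grid points if $r=1$, we start at $u^0=0$. Then $\norm{u^1-u^0}\le R_1=nh/2$, and $\bigO(\log n)$ steps suffice. In the remaining cases we start at $u^0=u_{t'}$ for an earlier point with $\norm{t-t'}=h$. Then $\norm{u^1-u^0}\le2h$ by \eqref{eq:inner} and Lemma~\ref{lem:T}(a), and $\bigO(1)$ steps suffice.

We set $g(t)=t-Pu_t$ and label $t$ with the largest $j\in\{0,\dots,r\}$ such that $g_i(t)\le0$ for all $i\le j$. Since $\norm{Pu_t}<R_1$, we have $g_i(t)<0$ for $t_i=-R_1$ and $g_i(t)>0$ for $t_i=R_1$. Hence the labels assigned so far are always part of an admissible labeling (take $u_t=0$ at all other points), and Lemma~\ref{lem:search} applies. The search costs $\bigO(\log^2n)$ evaluations for $r=1$ and $\bigO(n^{r-1})$ evaluations for $r\ge2$.

It returns points $t^0,\dots,t^r$ such that $t^j$ has the label $j$ and $\norm{t^j-t^r}\le\sqrt r\,h$. We test the differences $u_{t^j}-u_{t^r}$. If they pass, \eqref{eq:inner} and Lemma~\ref{lem:T}(a) give
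\[
\norm{u_{t^j}-u_{t^r}}\le2h+\vartheta\norm{u_{t^j}-u_{t^r}}+\sqrt r\,h,
\]
and therefore $\norm{g(t^j)-g(t^r)}\le C_1h$ with $C_1=\sqrt r+(2+\sqrt r)/(1-\vartheta)$. The labels show that $g_i(t^r)\le0<g_i(t^{i-1})$ for $i=1,\dots,r$, so $\abs{g_i(t^r)}\le C_1h$. By Lemma~\ref{lem:T}(b), the point $(u_{t^r})^+$ is an $\epsilon$-fixed point as soon as
\[
(L_1+1/\tau)(1+\sqrt r\,C_1)\,h\le\epsilon .
\]
This holds for some $n=\bigO(R/\epsilon)$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). By passing from $(G,F^*,A,V)$ to $(F^*,G,-V^*,-A^*)$, we obtain the same results when $\dom F^*$ is bounded instead of $\dom G$.

\section{Lower bounds}\label{sec:lower}

We prove a stronger form of Theorem~\ref{thm:main}(ii), in which only $G$ is unknown. In particular, the method may use $A^*$ and solve linear systems at no cost.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $s_1\ge\dots\ge s_r>2$. There are linear maps $A,V:\RR^{2r+4}\to\RR^{r+2}$ of norm at most $\sqrt{s_1^2-3}$, for which the nonzero singular values of $A-V$ are $s_1,\dots,s_r$, and there are $c,\epsilon_0>0$ with the following property. Let $F=\frac12\norm\cdot^2$ and $0<\epsilon\le\epsilon_0$. Suppose that a randomized method evaluates proximal operators of $G$ at most $N$ times, and that it returns an $\epsilon$-fixed point with probability at least $1/2$ for every proper, lower semicontinuous, $1$-strongly convex $G$ with $\dom G\subset[-1,1]^{2r+4}$. Then
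\[
N\ge c\log^2(1/\epsilon)\quad\text{if }r=1,\qquad N\ge c\,\epsilon^{-(r-1)}\quad\text{if }r\ge2 .
\]
\end{theorem}

Theorem~\ref{thm:main}(ii) follows with $s_1=\dots=s_r=\sqrt{L^2+3}$. Indeed, replacing $G$ by $\mu^2G(\cdot/\mu)$ multiplies the domain and all residuals by $\mu$, and we can take $\mu=R/\sqrt{2r+4}$.

The theorem also applies to the error measure of \cite{LS}. If $\hat u$ is a fixed point and $\norm{u-\hat u}\le\epsilon$, then $\hat u^+=\hat u$ and $\norm{u-u^+}=\bigO(\epsilon)$, so $u^+$ is an $\bigO(\epsilon)$-fixed point by \eqref{eq:residual}. Hence, for these $A$ and $V$, no method satisfies $\dist(u^N,H^{-1}(0))\le C\omega^N$ with $C$ and $\omega<1$ independent of $G$.

\subsection{A family of problems}

Choose $a\in(1,s_r/2)$, and let $B$ be the diagonal matrix with the entries $\beta_i=\sqrt{s_i^2/a^2-4}>0$. We write $x=(t,v,w)$ with $t,v\in\RR^r$ and $w=(w^0,w^1)\in\RR^2\times\RR^2$, and we define
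\[
Ax=a\,(t-Bv,\ w^0_2,\ w^1_2),\qquad Vx=a\,(-t,\ w^0_2,\ w^1_2).
\]
Then $(A-V)x=a(2t-Bv,0,0)$, so the mismatch has the required singular values, and $\norm V\le\norm A=\sqrt{s_1^2-3a^2}$. With $S=\operatorname{diag}(1,2)$ and $Sw=(Sw^0,Sw^1)$ we have
\begin{equation}\label{eq:cancel}
x+a^{-2}V^*Ax=(Bv,\ v,\ Sw).
\end{equation}
As in Example~\ref{ex:scalar}, the variable $t$ has cancelled. For $n\ge2$ and $\Delta=1/n$ we consider
\[
G(x)=a^2\bigl(\tfrac12\norm x^2+\Phi(x)\bigr)+I_D(x),\qquad D=[\Delta,1]^r\times[-1,1]^{r+4},
\]
with a smooth function $\Phi$. If $\norm{\nabla^2\Phi}\le1-a^{-2}$, then $G$ is $1$-strongly convex, and for every stepsize $\tau>0$ the point $x=\prox_{\tau G}(p)$ is the unique solution of
\begin{equation}\label{eq:prox}
x=\proj_D\bigl(\bar p-\alpha\nabla\Phi(x)\bigr),\qquad \bar p=\frac{p}{1+\tau a^2},\qquad \alpha=\frac{\tau a^2}{1+\tau a^2}\in(0,1).
\end{equation}

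We encode a discrete Brouwer function $f$ on $\{1,\dots,n\}^r$ by
\[
\Phi=\Phi_0(t,w)+\Phi_1(x),\qquad \Phi_1(x)=\kappa\rho^2\sum_z\chi_z(t,w)\,\scp{f(z)}{\sin(v/\rho)} .
\]
Here the sine acts componentwise, $\kappa>0$ is a small constant, and $0<\rho\le\Delta$. The smooth functions $\Phi_0$ and $\chi_z$ will satisfy the following conditions with some constant $C_0$.
\begin{enumerate}
\item[(A1)] We have $\norm{\nabla^2\Phi_0}\le C_0\kappa$. For every $t\in[\Delta,1]^r$ there is $w(t)\in[-1,1]^4$ with
\[
Sw(t)+\nabla_w\Phi_0(t,w(t))=0\qquad\text{and}\qquad\nabla_t\Phi_0(t,w(t))=0 .
\]
\item[(A2)] We have $0\le\chi_z\le1$, $\norm{\nabla\chi_z}\le C_0/\rho$ and $\norm{\nabla^2\chi_z}\le C_0/\rho^2$, and $\chi_z(t,w)=0$ if $\norm{t-\Delta z}_\infty\ge\Delta$. Moreover, $\chi_z(t,w)=1$ if $t\in[\Delta,1]^r$, $\norm{t-\Delta z}_\infty\le\Delta/2$ and $\norm{w-w(t)}\le\rho$.
\end{enumerate}

\begin{lemma}\label{lem:decode}
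Assume (A1) and (A2), and let $\kappa$ be small enough in terms of $r,a,B,C_0$. Then $\norm{\nabla^2\Phi}\le1-a^{-2}$. If $(x,y)$ is an $\epsilon$-fixed point with $\epsilon\le\kappa^2\rho$, then $x\in D$, and every grid point $z$ with $\norm{t-\Delta z}_\infty\le\Delta/2$ is a zero of $f$.
\end{lemma}

\begin{proof}
The constants in $\bigO(\cdot)$ depend only on $r$ and $C_0$. At any point, at most $2^r$ terms contribute to $\Phi_1$ and its derivatives. Hence $\nabla\Phi_1=\bigO(\kappa\rho)$ and $\nabla^2\Phi=\bigO(\kappa)$, which gives the first claim.

For an $\epsilon$-fixed point we have $x\in D$ and $\norm{y-Ax}\le\epsilon$. So $\partial G(x)+V^*Ax$ contains an element of norm at most $(1+a)\epsilon\le2a^2\epsilon$. By \eqref{eq:cancel} there is $\nu=(\nu^t,\nu^v,\nu^w)\in\partial I_D(x)$ with
\begin{equation}\label{eq:blocks}
\norm{(Bv,\,v,\,Sw)+\nabla\Phi(x)+\nu}\le2\kappa^2\rho .
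\end{equation}
Since $\scp{\nu^v}{v}\ge0$, the second block of \eqref{eq:blocks} gives $v=\bigO(\kappa\rho)$. For small $\kappa$ it follows that $\nu^v=0$ and $\cos(v_i/\rho)\ge1/2$ for all $i$. It also follows that $\nabla_t\Phi_1(x)$ and $\nabla_w\Phi_1(x)$ are $\bigO(\kappa^2\rho)$.

The operator $S+\nabla_w\Phi_0(t,\cdot)+\partial I_{[-1,1]^4}$ is $\frac12$-strongly monotone and has the zero $w(t)$. Thus the third block of \eqref{eq:blocks} gives $w-w(t)=\bigO(\kappa^2\rho)$. With (A1) and (A2) we conclude that
\[
\nabla_t\Phi(x)=\bigO(\kappa^2\rho)\qquad\text{and}\qquad\chi_z(t,w)=1 .
\]

Suppose that $f(z)=\zeta e_i$ with $\zeta=\pm1$. Every $z'$ with $\chi_{z'}(t,w)\ne0$ satisfies $\norm{z'-z}_\infty\le1$, and hence $\zeta f_i(z')\ge0$. Therefore $\zeta\,\partial_{v_i}\Phi(x)\ge\kappa\rho/2$, and the second block yields $\zeta v_i\le-\kappa\rho/2+2\kappa^2\rho$. If $\nu^t_i>0$, then $t_i=1$, so $z_i=n$ and $\zeta=-1$. If $\nu^t_i<0$, then $z_i=1$ and $\zeta=1$. In all cases $\zeta\nu_i^t\le0$, and we arrive at
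\[
\zeta\bigl(\beta_iv_i+\partial_{t_i}\Phi(x)+\nu^t_i\bigr)\le-\beta_i\bigl(\tfrac12-2\kappa\bigr)\kappa\rho+\bigO(\kappa^2\rho).
\]
For small $\kappa$ this contradicts the first block of \eqref{eq:blocks}.
\end{proof}

In the next two subsections, $\psi:\RR\to[0,1]$ is a fixed smooth function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\subsection{Mismatch of rank two or more}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $r\ge2$]
We take $\Phi_0=0$, $w(t)=0$, $\rho=\Delta$ and $\chi_z(t,w)=\prod_i\psi(2(t_i/\Delta-z_i))$. Then (A1) and (A2) hold with $C_0$ depending only on $r$. We fix $\kappa$, independently of $n$ and $f$, such that Lemma~\ref{lem:decode} applies and $\norm{\nabla\Phi}\le\Delta/2$.

By \eqref{eq:prox}, the point $\prox_{\tau G}(p)$ lies in the closed ball of radius $\Delta/2$ around $\proj_D(\bar p)$. This ball does not depend on $f$, and the restriction of $G$ to it is determined by at most $3^r$ values of $f$. After reading them, we obtain $\prox_{\tau G}(p)$ by minimizing over the ball.

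Let $n=\lfloor\kappa^2/\epsilon\rfloor$, so that $\epsilon\le\kappa^2\rho$. By Lemma~\ref{lem:decode}, simulating the method and rounding $t/\Delta$ to the grid gives a zero of $f$ with probability at least $1/2$. We check the result with one more value and repeat until we succeed. This reads at most $2(3^rN+1)$ values in expectation. For small $\epsilon$, Theorem~\ref{thm:CT} gives $2(3^rN+1)\ge c_rn^{r-1}$, and the claim follows.
\end{proof}

\subsection{Mismatch of rank one}

For $r=1$, the zero of $f$ is found by bisection, so the previous construction only gives $\log(1/\epsilon)$. To gain a second logarithm, we place each value $f(m)$ at the bottom of a chain of $J$ nested regions in the variable $w$. The position of each region depends on a sign that can only be seen from within the previous one. The equation for a fixed point leads through the whole chain. A proximal step does not, because its stepsize is a scalar and $S$ has two different eigenvalues.

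Let $J\ge3$, $n=2^J$ and $\kappa\le1/2$, and put
\[
\rho_j=\frac\Delta4\Bigl(\frac{\kappa}{20}\Bigr)^j,\qquad\rho=\rho_J,\qquad\one=(1,1),\qquad Q_m=[(m-\tfrac12)\Delta,(m+\tfrac12)\Delta].
\]
An instance is given by a number $m^*\in\{1,\dots,n\}$, which defines the discrete Brouwer function $f(m)=\sign(m^*-m)$, and by signs $\xi_{m,j}=\pm1$ for $1\le m\le n$ and $0\le j<J$. We write $w^{[m]}=w^0$ for even $m$ and $w^{[m]}=w^1$ for odd $m$, so that neighbouring cells $Q_m$ use different variables. For $0\le j\le J$ we define
\begin{gather*}
c_{m,j}=\kappa\sum_{i<j}\rho_i\xi_{m,i}\,S^{-1}\one,\qquad
\Omega_{m,j}=\bigl\{x:\ \dist(t,Q_m)<2\rho_j,\ \norm{w^{[m]}-c_{m,j}}<2\rho_j\bigr\},\\
\phi_{m,j}(t)=\psi\bigl(\dist(t,Q_m)/\rho_j\bigr),\qquad
\psi_{m,j}(w)=\psi\bigl(\norm{w^{[m]}-c_{m,j}}/\rho_j\bigr).
\end{gather*}
The cutoff functions are smooth because $\psi$ is constant near zero. Since $2\rho_{j+1}+\kappa\rho_j\norm{S^{-1}\one}<\rho_j$, we have $\Omega_{m,j+1}\subset\Omega_{m,j}$ and
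\begin{equation}\label{eq:nested}
\phi_{m,i}=\psi_{m,i}=1\quad\text{on }\Omega_{m,j}\text{ for all }i<j .
\end{equation}
On $\Omega_{m,0}$ we have $\abs{t-m\Delta}<\Delta$ and $\norm{w^{[m]}}<1$. In particular, the sets $\Omega_{m,0}$ with $m$ of the same parity are disjoint.

We set $\chi_m=\phi_{m,J}\psi_{m,J}$ and
\begin{align*}
\Phi_{m,j}&=-\kappa\rho_j\xi_{m,j}\scp{\one}{w^{[m]}-c_{m,j}}\,\phi_{m,j}(t)\,\psi_{m,j}(w)\qquad(0\le j<J),\\
\Phi_{m,J}&=\kappa\rho^2f(m)\sin(v/\rho)\,\chi_m(t,w),\\
\Gamma&=\tfrac34\kappa^2\sum_m\sum_{j<J}\rho_j^2\,\phi_{m,j}(t)^2,\qquad\qquad \Phi_0=\Gamma+\sum_m\sum_{j<J}\Phi_{m,j}.
\end{align*}
Thus $\Phi_1=\sum_m\Phi_{m,J}$. The term $\Gamma$ prevents the cutoffs in $t$ from creating additional fixed points. It depends neither on $m^*$ nor on the signs.

\begin{lemma}\label{lem:chain}
Conditions (A1) and (A2) hold with an absolute constant $C_0$. Moreover, the sum of $\Gamma$ and any selection of the terms $\Phi_{m,j}$, $0\le j\le J$, has gradient $\bigO(\kappa\Delta)$ and Hessian $\bigO(\kappa)$, with absolute constants.
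\end{lemma}

\begin{proof}
Each $\Phi_{m,j}$ has gradient $\bigO(\kappa\rho_j)$ and Hessian $\bigO(\kappa)$, and both vanish outside $\Omega_{m,j}$. For $j<J$ the Hessian also vanishes on $\Omega_{m,j+1}$ by \eqref{eq:nested}. So at each point at most two indices $m$ contribute, and for each of them at most one $j$ contributes to the Hessian. The same is true for $\Gamma$, since the derivatives of $\phi_{m,j}$ vanish unless $\rho_j<\dist(t,Q_m)<2\rho_j$. As $\sum_j\rho_j\le\Delta$, this proves the bounds.

For the remaining part of (A1) we define, for $k\in\{0,1\}$,
\[
w^k(t)=\kappa\sum_{m\equiv k\ (\mathrm{mod}\ 2)}\ \sum_{j<J}\rho_j\xi_{m,j}\phi_{m,j}(t)\,S^{-1}\one .
\]
Fix $t$ and $k$. Note that $\phi_{m,j}(t)=0$ implies $\phi_{m,j}'(t)=0$, because $\phi_{m,j}\ge0$. If all $\phi_{m,j}(t)$ in the sum vanish, then $w^k(t)=0$, and the terms of parity $k$ do not contribute to $\nabla\Phi_0$. Otherwise exactly one $m$ occurs. Let $j<J$ be the largest index with $\phi_{m,j}(t)\ne0$. Then
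\[
w^k(t)=c_{m,j}+\kappa\rho_j\xi_{m,j}\phi_{m,j}(t)S^{-1}\one .
\]
Hence $(t,v,w(t))\in\Omega_{m,j}$, and $\psi_{m,j}=1$ near $w(t)$. By \eqref{eq:nested},
\[
\nabla_{w^k}\Phi_0(t,w(t))=-\kappa\sum_{i\le j}\rho_i\xi_{m,i}\phi_{m,i}(t)\,\one=-Sw^k(t).
\]
Since $\scp{\one}{S^{-1}\one}=\frac32$, the terms of parity $k$, including those in $\Gamma$, contribute
\[
-\tfrac32\kappa^2\rho_j^2\phi_{m,j}(t)\phi_{m,j}'(t)+\tfrac32\kappa^2\rho_j^2\phi_{m,j}(t)\phi_{m,j}'(t)=0
\]
to $\partial_t\Phi_0(t,w(t))$. This proves (A1). Condition (A2) follows from the definition of $\chi_m$, since $w^{[m]}(t)=c_{m,J}$ for $t\in Q_m$.
\end{proof}

We now fix $\kappa$, independently of $J$, such that Lemma~\ref{lem:decode} applies and such that all sums in Lemma~\ref{lem:chain} have a gradient of norm at most $\Delta/2$ and a Hessian of norm at most $1-a^{-2}$. We call $\xi_{m,0},\dots,\xi_{m,J-1},f(m)$ the \emph{symbols} of cell $m$ and number them $0,\dots,J$.

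\begin{lemma}\label{lem:leak}
There is a deterministic procedure that computes successive values $\prox_{\tau G}(p)$, accesses the instance only by reading symbols, and reads the symbols of each cell in their order. If $m^*$ and all $\xi_{m,j}$ are independent and uniformly distributed, it reads at most $6N$ symbols in expectation to answer $N$ evaluations of any method.
\end{lemma}

\begin{proof}
Let $d_m$ be the number of symbols of cell $m$ that have been read so far. They determine the function
\[
\Phi^d=\Gamma+\sum_m\sum_{j<d_m}\Phi_{m,j}
\]
and the regions $\Omega_{m,d_m}$ with $d_m\le J$. Given $(\tau,p)$, we solve \eqref{eq:prox} with $\Phi^d$ in place of $\Phi$. If the solution $x$ lies in one of these regions, we read the next symbol of the first such cell $m$, increase $d_m$ and repeat. Otherwise $\nabla\Phi(x)=\nabla\Phi^d(x)$, so $x=\prox_{\tau G}(p)$, and we return $x$.

Suppose that symbol $j$ of cell $m$ is read during this evaluation. At that moment $d_m=j$ and $x\in\Omega_{m,j}$. Let $\bar t$ be the first coordinate of $\proj_D(\bar p)$. Then $\abs{t-\bar t}\le\Delta/2$ by \eqref{eq:prox}, and hence $\abs{m\Delta-\bar t}<3\Delta/2$. So $m$ belongs to a set of at most three cells that is determined by $(\tau,p)$.

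Furthermore, \eqref{eq:nested} gives $\nabla_{w^{[m]}}\Phi^d(x)=-Sc_{m,j}$, and the constraints on $w^{[m]}$ are inactive. If $\bar p^{[m]}$ denotes the corresponding block of $\bar p$, then \eqref{eq:prox} says that $w^{[m]}=\bar p^{[m]}+\alpha Sc_{m,j}$. Since $x\in\Omega_{m,j}$, we get
\begin{equation}\label{eq:guess}
\norm{\bar p^{[m]}-(I-\alpha S)c_{m,j}}<2\rho_j .
\end{equation}
For given $(\tau,p)$, at most one sequence $(\xi_{m,0},\dots,\xi_{m,j-1})$ satisfies \eqref{eq:guess}. Indeed, if two sequences first differ at the index $l<j$, then their sums $\sum_{i<j}\rho_i\xi_{m,i}$ differ by at least $2\rho_l-2\sum_{i>l}\rho_i\ge\rho_l\ge\rho_{j-1}$. Moreover, for every $\alpha$,
\[
\norm{(I-\alpha S)S^{-1}\one}=\norm{(1-\alpha,\ \tfrac12-\alpha)}\ge\tfrac14 .
\]
So the two vectors $(I-\alpha S)c_{m,j}$ are at least $\kappa\rho_{j-1}/4=5\rho_j$ apart.

Now we condition on the random numbers of the method and on all symbols read before the evaluation. This fixes $(\tau,p)$ and the initial values of the $d_m$, while the unread signs remain independent and uniform. Symbol $d_m+i$ of cell $m$ can only be read if the next $i$ signs of this cell take prescribed values, which has probability $2^{-i}$. Hence the evaluation reads at most $3\sum_{i\ge0}2^{-i}=6$ symbols in expectation.
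\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $r=1$]
Let $J$ be the largest integer with
\[
\epsilon\le\kappa^2\rho_J=\frac{\kappa^2}{4}\Bigl(\frac\kappa{40}\Bigr)^J .
\]
For small $\epsilon$, the number $J$ is of order $\log(1/\epsilon)$. We draw the instance at random and answer the evaluations as in Lemma~\ref{lem:leak}. By Markov's inequality, at most $24N$ symbols are read with probability at least $3/4$. In this event at most $M=\lfloor24N/(J+1)\rfloor$ values of $f$ are read, because $f(m)$ is the last of the $J+1$ symbols of its cell.

Fix all signs and the random numbers of the method. The computation is then a decision tree that branches on values of $f$, each with three possible outcomes. It has at most $3^M$ leaves of depth at most $M$. By Lemma~\ref{lem:decode}, the output at a leaf is an $\epsilon$-fixed point for at most one of the $2^J$ values of $m^*$. The probability of success is therefore at most $\frac14+3^M2^{-J}$. As it is at least $\frac12$, we obtain $3^M\ge2^{J-2}$, and hence
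\[
N\ge\frac{\log2}{24\log3}\,(J+1)(J-2).\qedhere
\]
\end{proof}

\subsection{Box-constrained least squares problems}

So far, the difficulty was hidden in an unknown function $G$. For a mismatch of rank two, it is also present in the explicit model
\begin{equation}\label{eq:tikhonov}
G(x)=\tfrac12\norm x^2+I_{[0,1]^d}(x),\qquad F(y)=\tfrac12\norm{y-b}^2 ,
\end{equation}
where the true minimizer of $F(Ax)+G(x)$ solves a convex quadratic program and is computable in polynomial time. We use the following theorem of Mehta \cite{Me}: it is PPAD-hard to find a fixed point of a map $g:[0,1]^2\to[0,1]^2$ that is given by a circuit with rational constants, additions, maxima and multiplications by rational constants. Simulations of such circuits by quadratic programs also appear in \cite{FGHS}.

\begin{theorem}\label{thm:ppad}
Fix $s>2$. Given rational $A,V,b$ with $\rank(A-V)=2$ and $\norm{A-V}\le s$, it is PPAD-hard to compute an exact fixed point of \eqref{eq:cpmm} for the model \eqref{eq:tikhonov}.
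\end{theorem}

\begin{proof}
Fix a rational $a\in(1,s/2)$. Using $\max\{\alpha,\beta\}=\beta+(\alpha-\beta)_+$, we write the circuit for $g$ as
\[
p_i=\bigl(\ell_i(t,p_1,\dots,p_{i-1})\bigr)_+\quad(i=1,\dots,k),\qquad g(t)-t=\ell_0(t,p),
\]
with rational affine maps $\ell_0,\dots,\ell_k$ of polynomial bit size. We replace $p_i$ by $\delta^ip_i$ and multiply $\ell_0$ by $\delta^{k+1}$, where $0<\delta<1$. This multiplies every coefficient by a factor of at most $\delta$, and at the values of the circuit, $\ell_0$ is now a positive multiple of $g(t)-t$. All smallness requirements below are met by a rational $\delta$ of polynomial bit size. The first is that $\abs{\ell_i}\le1$ on the unit cube for $i=1,\dots,k$.

For $x=(t,p,q)\in\RR^{2+2k}$ and $\ell=(\ell_1,\dots,\ell_k)$, let
\[
\Pi(x)=\tfrac12\norm{p-q-\ell(t,p)}^2+\scp pq .
\]
The Hessian of $\Pi+\frac12\norm t^2$ tends to $I$ as $\delta\to0$. So for small $\delta$ the rational matrix $M=a^2\nabla^2(\Pi+\frac12\norm t^2)-I$ is positive definite. We can compute a rectangular rational matrix $W$ with $M=W^TW$ in polynomial time. To see this, take an $LDL^T$ factorization, write each pivot $\alpha/\beta$ as $\alpha\beta/\beta^2$, and use the binary expansion to write the integer $\alpha\beta$ as a sum of polynomially many squares.

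With $\ell_0(t,p)=Ex+b_0$ we define
\[
Ax=(Wx,\ at+Ex),\qquad Vx=(Wx,\ -at),\qquad b=\bigl(-a^2WM^{-1}\nabla\Pi(0),\ -b_0\bigr).
\]
Then $(A-V)x=(0,\,2at+Ex)$. For small $\delta$ this map has rank two and norm at most $2a+\norm E\le s$. By the definition of $M$,
\[
x+V^*(Ax-b)=a^2\nabla\Pi(x)-a\,(\ell_0(t,p),0,0).
\]

At a fixed point, the negative of this vector lies in the normal cone of the unit cube at $x$. Hence $(p,q)$ minimizes the strongly convex function $\Pi(t,\cdot,\cdot)$ over $[0,1]^{2k}$. On this set the function is nonnegative, and it vanishes when $p$ consists of the values of the circuit and $q=(-\ell(t,p))_+$. So $(p,q)$ is this point, and $\nabla_t\Pi(x)=0$ because $p-q-\ell(t,p)=0$. The first block now says that $g(t)-t$ is normal to $[0,1]^2$ at $t$. Since $g(t)\in[0,1]^2$, we get $\norm{g(t)-t}^2\le0$, and $t$ is a fixed point of $g$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

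For strongly convex $G$ and $F^*$ and a bounded primal domain, we have determined how the worst-case cost of a mismatched fixed point grows with the accuracy when $r$ singular values of $A-V$ may exceed $2\sqrt{\gamma_G\gamma_{F^*}}$ and the others stay below this value by a fixed margin. The first such singular value turns the cost $\log(1/\epsilon)$ into $\log^2(1/\epsilon)$, the second turns it into $1/\epsilon$, and each further one contributes another factor $1/\epsilon$. In particular, the constant in \eqref{eq:threshold} is the limit of uniform linear convergence for all methods.

Some questions remain. Our constants are large, and we have not determined their optimal dependence on $r$, $L$ and $\eta$, nor the effect of singular values that equal the threshold. The upper bound concerns the residual and gives no estimate for the distance to a fixed point. The lower bound uses functions $G$ that depend on $\epsilon$ and one pair $(A,V)$ for each list of singular values. Other pairs with the same singular values may be easier, and it would be interesting to know the exponent for a given projector and backprojector.

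\end{document}
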